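\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\tail}{\operatorname{tail}}

\title{Randomized Rounding and Norm Estimation\\ for Tensor Trains in Different Mode Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Khatri-Rao sketch can be applied to a tensor train (TT) whatever the order in which its modes are stored, but it may need exponentially many columns. Gaussian TT sketches have polynomial size, but are tied to one order. This paper asks whether a sum of trains stored in different orders can be measured and rounded in polynomial time. Already for two orders, the exact norm of such a sum is \#P-hard to compute. We show that, for any fixed number of orders, the norm can be estimated to relative accuracy in polynomial time, however much the summands cancel. The sum can also be rounded in polynomial time into any target order, with squared error within a factor $1+\eta$ of the TT-SVD bound. Both algorithms rest on an exact random rewriting of the sum that removes the cancellation. We also show that oblivious sketching does not suffice. For tensors with $d$ modes, the smallest norm-preserving sketch in TT format for two given orders has size $2^{\widetilde\Theta(\sqrt d)}$ in the worst case.
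\end{abstract}

\section{Introduction}
The tensor train (TT) format \cite{Ose} stores a tensor with $d$ modes as a chain of $d$ small cores. The chain lists the modes in some order, and the storage can depend exponentially on that choice. Different terms of one problem may favor different orders. On a two-dimensional lattice, for example, a term that couples sites within rows is cheap in row-major order, and a term that couples them within columns is cheap in column-major order. Standard TT arithmetic requires a common order.

This paper starts from the adaptive rounding method of Al Daas, Ballard, Grigori, Martinez Aguilar, Saibaba and Verma \cite{KRP}. They round a sum of trains by sketching each summand with one Khatri-Rao product (KRP), and they use the same sketch to estimate norms and errors. Their summands share an order. However, the columns of a KRP have rank one in \emph{every} order, so their norm estimator applies unchanged when the orders differ. Its drawback is a sample size exponential in $d$. For one order, the known remedy is a Gaussian TT sketch, and this remedy gives up the independence of the order. We therefore ask:
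\begin{quote}
Can a sum of trains in different mode orders be measured and rounded, to relative accuracy, in polynomial time?
\end{quote}
Relative accuracy matters because the sums of interest are often residuals, which are tiny compared with their summands.

\paragraph{Contributions} We answer the question affirmatively for every fixed number $c$ of orders.
\begin{enumerate}
\item We rewrite a sum $\T F$ of trains in $c$ orders, exactly, as a sum of polynomially many trains whose squared norms add up to at most a polynomial multiple of $\|\T F\|^2$ in expectation (Section~\ref{sec:split}).
\item We estimate $\|\T F\|^2$ to relative error $\varepsilon$ in polynomial time, using a KRP adapted to $\T F$ (Section~\ref{sec:norm}). For two trains of rank $r$, it has $O(d^2r/\varepsilon^2)$ columns at fixed confidence.
\item We round $\T F$ into any target order in polynomial time, with squared error at most $1+\eta$ times the TT-SVD bound. Either the ranks or the tolerance may be prescribed (Sections~\ref{sec:fixed} and~\ref{sec:adaptive}). The case $c=1$ permutes the modes of a single train.
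\item We prove that an oblivious sketch serving the row-major and column-major orders must have $2^{\Omega(\sqrt d)}$ columns or TT-rank $2^{\Omega(\sqrt d)}$. The exponent is sharp up to a logarithm (Section~\ref{sec:lower}).
\end{enumerate}
Table~\ref{tab} compares the approaches for two orders.

\begin{table}[ht]
\centering
\caption{Worst-case cost of approximating $\|\T X-\T Z\|$ within a factor of two, for trains of polynomial size in two different orders.}\label{tab}
\begin{tabular}{ll}
\toprule
Method & Cost\\
\midrule
Gaussian KRP sketch \cite{KRP,Ahle} & exponential in $d$\\
Best oblivious sketch (Section~\ref{sec:lower}) & sketch size $2^{\widetilde\Theta(\sqrt d)}$\\
Sampling from the summands \cite{Chia} & polynomial in $d$ and $(\|\T X\|+\|\T Z\|)/\|\T X-\T Z\|$\\
Identity test \cite{GKST} & polynomial, but only decides whether $\T X=\T Z$\\
Theorem~\ref{thm:norm} & polynomial\\
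\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work} Randomized rounding with TT sketches was introduced in \cite{RTO}. Sketch ranks of order $d$ are now known to give norm estimates and quasi-optimal rounding at polynomial cost \cite{RR,CDF,CEMT,BKO}, provided that the sketch and the input share an order. Oblivious rank-one sketches can require exponentially many columns \cite{Ahle,MSW}. The order of a train is usually changed by swapping neighboring cores and truncating. We know of no polynomial bound on both the cost and the error of that procedure when the ranks in the new order are only approximately small.

The closest result is in algebraic complexity, where trains are called read-once oblivious arithmetic branching programs. Gurjar, Korwar, Saxena and Thierauf \cite{GKST}, building on \cite{SW}, decide in polynomial time whether a sum of $c$ trains is exactly zero. Eliminating one summand at a time, through the linear dependencies among its slices, is their idea. Their test gives no estimate of the norm of a nonzero sum. We obtain one by turning the elimination into a decomposition of the sum and drawing its pivots by volume sampling \cite{EZ,DW}. The resulting access to $\T F$ is what \cite{Chia} calls oversampling and query access. In that framework the cost of a linear combination grows with the cancellation, and here it does not.

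Our rounding algorithm combines this access with three known tools: sampled least squares \cite{Woo}, adaptive column sampling \cite{DRVW}, and products of oblique projectors \cite{KVV}. Our lower bound is related to \cite{Flo}, which shows that a train of low rank in a suitable second order has a product-like structure, under assumptions such as translation invariance or injectivity. We make no such assumptions, and use an entropy argument in the spirit of \cite{BH}.

\section{Background}
\subsection{Notation}
Tensors are real unless stated otherwise. The input has $d\ge2$ modes of size $n\ge2$, entries $\T F(x)$ with $x=(x_1,\dots,x_d)$, and Frobenius norm $\|\T F\|$. The \emph{rank across} a set of modes is the rank of the unfolding whose rows are indexed by those modes. We write $F_{(1:j)}$ for the unfolding of the first $j$ modes. A matrix with $n^j$ columns acts on $\T F$ by multiplying $F_{(1:j)}$ from the left. For a matrix $A$, we write $[A]_k$ for a best rank-$k$ approximation and $\tail_k(A)=\|A-[A]_k\|_F$. The symbol $\log$ denotes the base-two logarithm.

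Costs are counted in exact real arithmetic, with the usual charges for QR, SVD and random draws. Throughout, \emph{polynomial} means a polynomial of degree $2^{O(c)}$, where $c$ is the number of orders.

\subsection{Tensor Trains and TT-Rounding}
A \emph{train} in the order $\pi$ is a tensor given by cores,
\[
\T X(x)=\T X_1(:,x_{\pi(1)},:)\cdots\T X_d(:,x_{\pi(d)},:).
\]
A \emph{$(c,r)$-sum} is a sum of at most $c$ trains with ranks at most $r$, each in its own order. Summands that share an order can be merged, so only the number of orders is restricted. We use three standard facts \cite{Ose,FV}.
\begin{enumerate}
\item[(T1)] Contracting some modes of a train with one vector each, and in particular fixing their indices, leaves a train in the induced order. The maximal rank does not grow.
\item[(T2)] A linear combination of $m$ trains with the same order and ranks at most $r$ is a train with ranks at most $mr$.
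\item[(T3)] Number the modes in the order of $\T X$. After left orthogonalization, which costs $O(dnr^3)$, the product of the first $j<d$ cores is a matrix $U_j$ with $n^j$ rows and at most $r$ orthonormal columns. The projectors $P_j=U_jU_j^T$, acting on tensors, have decreasing ranges and fix $\T X$. We can then read off $\|\T X\|$. We can also draw an index with probability proportional to $\T X(x)^2$, or to $(U_jz)(x)^2$ for a given $z$, at cost $O(dnr^2)$.
\end{enumerate}
For the target order $1,\dots,d$ and target ranks $\ell_j\le\min(n^j,n^{d-j})$, put
\begin{equation}\label{eq:tau}
\tau_j=\tail_{\ell_j}(F_{(1:j)}),\qquad \tau^2=\sum_{j=1}^{d-1}\tau_j^2 .
\end{equation}
TT-SVD applied to the full tensor has error at most $\tau$, and $\tau$ is at most $\sqrt{d-1}$ times the best error attainable with these ranks \cite{Ose}.

\subsection{Randomized Matrix Algorithms}
We recall two known ways of approximating an orthogonal projection from a few rows, with proofs. Let $U$ have $k$ orthonormal columns and let $P=UU^T$.

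\paragraph{Volume sampling} Draw a set $I$ of $k$ rows with probability $\det(U_I)^2$, and let $Jy=UU_I^{-1}y_I$. This is interpolation in the range of $U$, so $JU=U$.

\begin{lemma}[\cite{EZ,DW}]\label{lem:vol}
We have $\E J=P$, and $\E\|(J-P)y\|^2\le k\|y\|^2$ for every $y$.
\end{lemma}
\begin{proof}
Let $z=y-Py$, so that $(J-P)y=Jz$. Let $U^a$ be $U$ with column $a$ replaced by $z$. By Cramer's rule, the $a$-th coordinate of $Jz$ in the basis $U$ is $\det(U^a_I)/\det(U_I)$. By the Cauchy-Binet formula, its mean is $\det(U^TU^a)=0$ and its second moment is at most $\det((U^a)^TU^a)=\|z\|^2$.
\end{proof}

The set $I$ can be drawn one row at a time \cite{HKPV}. Start with $Z=\mathrm{Id}_k$. Choose a column $z$ of $Z$ uniformly, and draw $x$ with probability $(Uz)(x)^2$. Replace $Z$ by an orthonormal basis of the vectors in its range that are orthogonal to $U(x,:)$, and repeat. By (T3), this takes polynomial time when $U=U_j$.

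\paragraph{Independent row sampling} Let $q$ be a probability distribution with $\|U(x,:)\|^2\le Kq(x)$ for all $x$. Let $S$ have $s$ independent rows $e_x^T/\sqrt{sq(x)}$, where $x\sim q$.

\begin{lemma}[see \cite{Woo}]\label{lem:rows}
Let $C$ have the same range as $U$, and put $J=C(SC)^+S$. Let $B$ be a fixed matrix and $0<\theta,\delta<1$. If $s\ge8Kk/(\theta^2\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rows}
\|U^TS^TSU-\mathrm{Id}\|_2\le\theta,\qquad \|(J-P)B\|_F\le\theta\|B-PB\|_F .
\end{equation}
\end{lemma}
\begin{proof}
For any fixed $Z$, the matrix $U^TS^TSZ$ is an average of $s$ independent unbiased estimates of $U^TZ$. Hence
\[
\E\|U^TS^TSZ-U^TZ\|_F^2\le\frac1s\sum_{q(x)>0}\frac{\|U(x,:)\|^2\|Z(x,:)\|^2}{q(x)}\le\frac Ks\|Z\|_F^2 .
\]
Apply this to $U$ and to $Z=B-PB$. By Markov's inequality, with probability at least $1-\delta$ we have $\|U^TS^TSU-\mathrm{Id}\|_F\le\theta/2$ and $\|U^TS^TSZ\|_F\le\theta\|Z\|_F/2$. Then $SU$ is injective, so $J=U(SU)^+S$ and $(J-P)B=U(U^TS^TSU)^{-1}U^TS^TSZ$. This gives \eqref{eq:rows}.
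\end{proof}

\section{Randomized Algorithms for Trains in Different Orders}
We first give an overview. We can sample from each summand of $\T F$, but when the summands cancel, those samples say little about $\T F$. We therefore rewrite the sum so that little cancellation remains. This yields a sampling distribution adapted to $\T F$, and with it a norm estimate. Rounding then starts from Gaussian KRP sketches, which lose at most an exponential factor, and removes that factor by repeatedly sampling the residual.

\subsection{Splitting}\label{sec:split}
Write $\T F=\T X+\T G$, where $\T X$ is one of the trains. Interpolation in the range of any of its matrices $U_j$ reproduces $\T X$, so the difference of two consecutive interpolations annihilates $\T X$. The resulting piece of $\T F$ can be computed from $\T G$ alone. Its size, however, is controlled by $\|\T F\|$, which may be far smaller than $\|\T G\|$.

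\begin{algorithm}[Split]\label{alg:split}
The input is a $(c,r)$-sum $\T F$. If it consists of one train, return that train. Otherwise:
\begin{enumerate}
\item Write $\T F=\T X+\T G$, number the modes in the order of $\T X$, and left-orthogonalize $\T X$.
\item For $j=1,\dots,d-1$, independently draw a row set $I_j$ of $U_j$ by volume sampling. Let $J_j$ be the corresponding interpolation. Put $J_0=\mathrm{Id}$ and $J_d=0$.
\item For $j=1,\dots,d$, represent $\T T_j=(J_{j-1}-J_j)\T F$ as in Lemma~\ref{lem:step}.
\item Apply Split to each $\T T_j$, and return all the resulting trains.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:step}
For every outcome, $\T F=\sum_j\T T_j$, and each $\T T_j$ is an explicitly computable $(c-1,2nr^2)$-sum. Moreover, $\E\sum_j\|\T T_j\|^2\le2dr\|\T F\|^2$.
\end{lemma}
\begin{proof}
The sum telescopes. We treat the ranks first and the norms second.

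\emph{Step 1: Ranks.} The last piece $\T T_d=J_{d-1}\T F$ is a single train. Its first $d-1$ cores are those of $\T X$, and its last core is determined by at most $nr$ entries of $\T F$.

For $j<d$ we have $J_{j-1}\T X=J_j\T X=\T X$, so $\T T_j=(J_{j-1}-J_j)\T G$. Let $\T Z$ be one of the trains in $\T G$. Put $U_0=1$, and let $I_0$ consist of the empty index. The two interpolations read only the slices $\T Z(y,\cdot)$ with
\[
y\in M_j:=(I_{j-1}\times\{1,\dots,n\})\cup I_j,\qquad |M_j|\le2nr .
\]
Since $U_j(x_{1:j},:)=U_{j-1}(x_{1:j-1},:)\,\T X_j(:,x_j,:)$, we obtain
\[
\big((J_{j-1}-J_j)\T Z\big)(x)=\sum_{y\in M_j}U_{j-1}(x_{1:j-1},:)\,\T H(:,x_j,y)\,\T Z(y,x_{j+1:d}),
\]
where the core $\T H$ is formed from $\T X_j$ and the inverses of the two pivot submatrices. This is a train in the order that lists $1,\dots,j$ first and the remaining modes as $\T Z$ does. Its cores are $\T X_1,\dots,\T X_{j-1},\T H$, followed by the direct sums of the cores of the slices. By (T1), its ranks are at most $|M_j|r\le2nr^2$.

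\emph{Step 2: Norms.} Put $P_0=\mathrm{Id}$ and $P_d=0$. The $J_j$ are independent with means $P_j$, so
\[
\E\sum_{j=1}^d\|\T T_j\|^2=\sum_{j=1}^d\|(P_{j-1}-P_j)\T F\|^2+2\sum_{j=1}^{d-1}\E\|(J_j-P_j)\T F\|^2 .
\]
The first sum equals $\|\T F\|^2$, because the ranges of the $P_j$ decrease. Lemma~\ref{lem:vol}, applied to each column of $F_{(1:j)}$, bounds each term of the second sum by $r\|\T F\|^2$.
\end{proof}

\begin{theorem}\label{thm:split}
Let $\T F$ be a $(c,r)$-sum and let $\bar r=(2nr)^{2^{c-1}}$. At cost $(dnr)^{O(2^c)}$, Algorithm~\ref{alg:split} returns $N\le d^{c-1}$ trains $\T E_\nu$ with ranks at most $\bar r$ such that
\[
\T F=\sum_{\nu=1}^N\T E_\nu\quad\text{for every outcome},\qquad \E\sum_{\nu=1}^N\|\T E_\nu\|^2\le\Gamma\|\T F\|^2 .
\]
One can take $\Gamma=d^{c-1}\bar r$ in general, and $\Gamma=2dr$ when $c=2$.
\end{theorem}
\begin{proof}
The recursion has depth at most $c-1$ and branches $d$ ways. By Lemma~\ref{lem:step}, the ranks at depth $i$ are at most $r_i$, where $2nr_i=(2nr)^{2^i}$. Passing from depth $i$ to depth $i+1$ multiplies the expected sum of squared norms by at most $2dr_i$. The product of these factors is at most $d^{c-1}\bar r$. Each call has cost $(dn\bar r)^{O(1)}$.
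\end{proof}

\subsection{Analysis of norm estimate}\label{sec:norm}
A \emph{$\beta$-envelope} of $\T F\neq0$ is a probability distribution $q$, which we can sample and evaluate, such that
\[
\T F(x)^2\le\beta\|\T F\|^2q(x)\qquad\text{for all }x .
\]

\begin{theorem}\label{thm:norm}
Let $\T F$ be a $(c,r)$-sum, let $\beta=2d^{c-1}\Gamma$, and let $0<\varepsilon,\delta<1$. At a cost polynomial in $d,n,r,\log(1/\delta)$, we can either determine that $\T F=0$ or construct a distribution $q$ that is a $\beta$-envelope with probability at least $1-\delta/2$. In the second case, for independent $x^1,\dots,x^m\sim q$, the estimate
\[
\widehat\mu=\frac1m\sum_{i=1}^m\frac{\T F(x^i)^2}{q(x^i)}
\]
of $\|\T F\|^2$ is unbiased. If $m\ge3\beta\varepsilon^{-2}\ln(4/\delta)$, then with probability at least $1-\delta$,
\[
\big|\widehat\mu-\|\T F\|^2\big|\le\varepsilon\|\T F\|^2 .
\]
\end{theorem}
\begin{proof}
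Run Algorithm~\ref{alg:split} independently $\lceil\log(2/\delta)\rceil$ times, and keep the run with the smallest $W=\sum_\nu\|\T E_\nu\|^2$. Every piece is a linear image of $\T F$, and the pieces add up to $\T F$. Hence $W=0$ exactly when $\T F=0$.

Otherwise let $q(x)=W^{-1}\sum_\nu\T E_\nu(x)^2$. By (T3), this mixture can be sampled and evaluated at polynomial cost. Cauchy-Schwarz gives $\T F(x)^2\le NWq(x)$. In particular, $q$ is positive on the support of $\T F$, so $\widehat\mu$ is unbiased.

By Markov's inequality, each run has $W\le2\Gamma\|\T F\|^2$ with probability at least $1/2$. The retained run therefore gives a $\beta$-envelope with probability at least $1-\delta/2$. In that case the terms of $\widehat\mu$ lie in $[0,\beta\|\T F\|^2]$. Chernoff's inequality bounds the remaining failure probability by $2\exp(-m\varepsilon^2/(3\beta))\le\delta/2$.
\end{proof}

The estimate equals $\|\Omega^T\operatorname{vec}\T F\|^2$, where the columns of $\Omega$ are the scaled coordinate vectors $e_{x^i}/\sqrt{mq(x^i)}$. Thus $\Omega$ is a KRP, as in \cite{KRP}, but its distribution depends on $\T F$.

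\paragraph{Computational cost} For $c=2$ we have $\beta=4d^2r$. One splitting, with orthogonalization of its pieces, costs $O(d^2n^4r^6)$, and each column costs $O(d^2n^3r^4)$. These counts ignore the block structure of the pieces.

\begin{remark}[Exact norms]\label{rem:per}
The exact norm is \#P-hard to compute already for $c=r=n=2$, by the following standard encoding. Let $A$ be an $L\times L$ zero-one matrix, and index the entries of a tensor by $L\times L$ zero-one arrays $x$. Let $\T X(x)=1$ if every row of $x$ contains exactly one $1$ and $x\le A$ entrywise. Let $\T Z(x)=1$ if every column contains exactly one $1$. All other entries are zero. These are trains of rank at most two in row-major and column-major order, respectively, and
\[
\|\T X-\T Z\|^2=\|\T X\|^2+\|\T Z\|^2-2\operatorname{per}A .
\]
An algorithm with cost polynomial in $\log(1/\varepsilon)$ would thus compute the permanent, which is \#P-hard \cite{Val}.
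\end{remark}

\begin{remark}[Decision diagrams]
An ordered binary decision diagram of width $r$ is a zero-one train of rank at most $r$. Theorem~\ref{thm:norm} therefore approximates, to relative error, the number of inputs on which two diagrams with different variable orders disagree.
\end{remark}

\subsection{Fixed Rank Algorithm}\label{sec:fixed}
Number the modes in the target order. Let $\ell=\max_j\ell_j$, and let $\tau$ be as in \eqref{eq:tau}.

\begin{theorem}\label{thm:round}
Let $\T F$ be a $(c,r)$-sum and let $0<\eta,\delta<1$. At a cost polynomial in $d,n,r,\ell,1/\eta,\log(1/\delta)$, we can compute a train $\T Y$ in the target order, with ranks at most $\ell_1,\dots,\ell_{d-1}$, such that with probability at least $1-\delta$,
\[
\|\T F-\T Y\|^2\le(1+\eta)\tau^2 .
\]
\end{theorem}

The usual algorithms project the input onto a computed basis. By Remark~\ref{rem:per}, the inner products this requires are out of reach, and the next two lemmas replace them. A \emph{$(c,r)$-matrix} is a matrix whose columns, viewed as tensors, are $(c,r)$-sums in the same $c$ orders.

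\begin{lemma}\label{lem:proj}
Let $C$ be a $(c,r)$-matrix with $m$ columns, let $U$ be an orthonormal basis of its range, and let $0<\theta,\delta<1$. At a cost polynomial in $d,n,r,m,1/\theta,1/\delta$, we can draw a weighted row sampling matrix $S$ such that, for any fixed $B$, the bounds \eqref{eq:rows} hold with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
By (T2), every linear combination of the columns is a $(c,mr)$-sum. Let $\beta$ be the constant of Theorem~\ref{thm:norm} for such sums. We process the columns in turn. We maintain a basis $v_1,\dots,v_i$ of the span of those already processed, with $\beta$-envelopes $q_1,\dots,q_i$, such that
\[
|\langle v_a,v_b\rangle|\le\frac{\|v_a\|\|v_b\|}{2m}\qquad(a\neq b).
\]
The Gram matrix of the normalized $v_a$ then has eigenvalues at least $1/2$. Hence an orthonormal basis $U'$ of their span satisfies
\[
\|U'(x,:)\|^2\le2\sum_{a=1}^i\frac{v_a(x)^2}{\|v_a\|^2}\le2m\beta\,q(x),\qquad q=\frac1i\sum_{a=1}^iq_a .
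\]
So Lemma~\ref{lem:rows} applies to this span, with $K=2m\beta$.

Let $y$ be the next column. Apply Lemma~\ref{lem:rows} with accuracy $1/(2m)$ and $B=y$, and call its two projectors $J'$ and $P'$; both are zero if $i=0$. Put $v=y-J'y$. Then $v-P'v=y-P'y$, and
\[
\|P'v\|=\|(J'-P')y\|\le\frac{\|y-P'y\|}{2m}\le\frac{\|v\|}{2m}.
\]
Apply Theorem~\ref{thm:norm} to $v$. If $v=0$, discard it. Otherwise append it, with its envelope, which preserves the invariant. After the last column, apply Lemma~\ref{lem:rows} once more, with accuracy $\theta$. Allow each of the at most $2m+1$ random steps failure probability $\delta/(2m+1)$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $\T F$ be a $(c,r)$-sum. For $1\le j<d$, let $C_j$ be a $(c,r)$-matrix with $n^j$ rows and at most $m$ columns, and put
\[
e_j=\min_{\operatorname{rank}B\le\ell_j}\|F_{(1:j)}-C_jB\|_F .
\]
Let $0<\eta,\delta<1$. At a cost polynomial in $d,n,r,m,\ell,1/\eta,1/\delta$, we can compute a train $\T Y$ in the target order, with ranks at most $\ell_j$, such that $\|\T F-\T Y\|^2\le(1+\eta)\sum_je_j^2$ with probability at least $1-\delta$.
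\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:proj} three times for each $j$, with fresh randomness, accuracy $\theta=\eta/(20d)$ and failure probability $\delta/(3d)$. Assume that all these calls succeed.

\emph{Step 1: Reducing $C_j$ to $\ell_j$ columns.} Fix $j$. Write $A=F_{(1:j)}$, $C=C_j$ and $k=\ell_j$, and let $P$ project onto the range of $C$. Then $e_j^2=a^2+b^2$, where $a=\|A-PA\|_F$ and $b=\tail_k(PA)$.

Draw $S$ for $C$ and put $B=(SC)^+SA$, so that $\|CB-PA\|_F\le\theta a$. The rows of $B$ are combinations of polynomially many slices of $\T F$. By (T1) and (T2), we can therefore draw $S'$ for $B^T$. The first bound in \eqref{eq:rows}, used on both sides, gives
\[
(1-\theta)\|CMB\|_F\le\|SCMBS'^T\|_F\le(1+\theta)\|CMB\|_F\qquad\text{for every }M .
\]
Let $M_*=(SC)^+[SCBS'^T]_k(BS'^T)^+$. This matrix minimizes $\|SC(\mathrm{Id}-M)BS'^T\|_F$ over all $M$ of rank at most $k$. Since $[CB]_k=CMB$ for one such $M$,
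\[
\|CB-CM_*B\|_F\le\frac{1+\theta}{1-\theta}\tail_k(CB)\le(1+4\theta)(b+\theta a).
\]
It follows that $\|PA-CM_*B\|_F\le b+4\theta(a+b)\le b+6\theta e_j$. By Pythagoras, $\|A-CM_*B\|_F\le(1+6\theta)e_j$.

Factor $M_*=M_1M_2$, where $M_1$ has $k$ columns, and set $D_j=CM_1$. The orthogonal projector $Q_j$ onto the range of $D_j$ satisfies
\[
f_j:=\|\T F-Q_j\T F\|\le(1+6\theta)e_j .
\]

\emph{Step 2: Assembling the train.} Draw $S_j$ for $D_j$, and put
\[
L_j=(S_jD_j)^+S_j,\qquad J_j=D_jL_j,\qquad \T Y=J_1J_2\cdots J_{d-1}\T F .
\]
This is a train with ranks at most $\ell_j$. Its first core is $D_1$ and its last is $L_{d-1}F_{(1:d-1)}$. For $1<j<d$, its $j$-th core is $L_{j-1}$ applied to the first $j-1$ modes of the columns of $D_j$. Forming these cores requires only polynomially many entries of $D_j$ and $\T F$.

Let $\Delta_j=\T F-J_j\cdots J_{d-1}\T F$ and $\Delta_d=0$. Then
\[
\Delta_j=(\T F-Q_j\T F)+Q_j\Delta_{j+1}-(J_j-Q_j)(\T F-\Delta_{j+1}).
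\]
The first two terms are orthogonal. Given $D_1,\dots,D_{d-1}$, the matrix $S_j$ is independent of $\Delta_{j+1}$. So \eqref{eq:rows} bounds the norm of the third term by $\theta(f_j+\|\Delta_{j+1}\|)$. Hence
\[
\|\Delta_j\|^2\le(1+2\theta)^2\big(f_j^2+\|\Delta_{j+1}\|^2\big).
\]
Iterating gives $\|\Delta_1\|^2\le(1+2\theta)^{2d}(1+6\theta)^2\sum_je_j^2$. The factor is at most $e^{10d\theta}=e^{\eta/2}\le1+\eta$.
\end{proof}

\begin{algorithm}[Fixed rank rounding]\label{alg:round}
The inputs are $\T F$, the target ranks and $\eta$. The integers $s$ and $p$ are chosen in the proof below.
\begin{enumerate}
\item For each $j$, let $C_j=F_{(1:j)}\Omega_j$, where $\Omega_j$ is a KRP of standard Gaussian matrices with $\ell_j$ columns. Obtain $\T Y$ from Lemma~\ref{lem:compress}, with accuracy $\eta/8$.
\item Repeat $p$ times:
\begin{enumerate}
\item Apply Theorem~\ref{thm:norm} to the residual $\T R=\T F-\T Y$, which has at most $c+1$ orders. Stop if $\T R=0$. Otherwise draw $x^1,\dots,x^s$ from its envelope.
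\item For each $j$, let $C_j$ consist of the columns of the product of the first $j$ cores of $\T Y$, together with the columns $R_{(1:j)}(:,x^i_{j+1:d})$ for $i\le s$.
\item Replace $\T Y$ by the output of Lemma~\ref{lem:compress}, with $c+1$ orders and accuracy $\eta/8$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We bound the initial error, show that each iteration contracts the excess error, and then raise the success probability. For a fixed $j$, let $A=F_{(1:j)}$, let $V$ hold its leading $\ell_j$ right singular vectors, and let $E=A-AVV^T$.

\emph{Step 1: The KRP start.} When $V^T\Omega_j$ is invertible, the approximation $A\Omega_j(V^T\Omega_j)^{-1}V^T$ shows that
\[
e_j^2\le\tau_j^2+\|E\Omega_j\|_F^2\,\|(V^T\Omega_j)^{-1}\|_F^2 .
\]
Since $\E\|E\Omega_j\|_F^2=\ell_j\tau_j^2$, with probability at least $0.99$ we have $\|E\Omega_j\|_F^2\le100d\ell\tau_j^2$ for all $j$.

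Let $\omega$ be a column of $\Omega_j$. Using only the other columns, choose a unit vector $z$ in the range of $V$ that is orthogonal to them. If $\langle z,\omega\rangle\ne0$ for every column, the inverse exists, and its row corresponding to $\omega$ has norm $1/|\langle z,\omega\rangle|$.

Compute $\langle z,\omega\rangle$ one mode at a time. For a matrix $M$ with $n$ columns and a standard Gaussian vector $g$, the leading singular direction gives $\|Mg\|\ge|\xi|\,\|M\|_F/\sqrt n$, with $\xi$ standard normal. Also $\Pr(|\xi|<t)\le t$. So for $0<t<1$ we have $|\langle z,\omega\rangle|\ge(t/\sqrt n)^d$, except with probability at most $dt$. Take $t=1/(100d^2\ell)$ and a union bound over all $j$ and all columns. With probability at least $0.98$, we get
\[
\sum_je_j^2\le\Lambda\tau^2,\qquad \Lambda=1+100d\ell^2(n/t^2)^d .
\]
If the first compression succeeds, the initial squared error is at most $2\Lambda\tau^2$. Choose
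\[
p=1+\lceil\log(2\Lambda)\rceil=O(d\log(dn\ell)),\qquad \delta'=\frac1{20(p+1)},
\]
and run every compression and every envelope construction with failure probability $\delta'$.

\emph{Step 2: One iteration.} Suppose that we have a $\beta$-envelope of $\T R$, and write $R=R_{(1:j)}$. The marginal $\bar q$ of the envelope on the last $d-j$ modes satisfies $\|R(:,y)\|^2\le\beta\|\T R\|^2\bar q(y)$. With $y^i=x^i_{j+1:d}$, define, for the analysis only,
\[
Z=Y_{(1:j)}V+\frac1s\sum_{i=1}^s\frac{R(:,y^i)V(y^i,:)}{\bar q(y^i)} .
\]
The columns of $Z$ lie in the range of the new $C_j$. Moreover, $\E Z=AV$ and $\E\|Z-AV\|_F^2\le\beta\ell\|\T R\|^2/s$, and
\[
e_j^2\le\|A-ZV^T\|_F^2=\tau_j^2+\|Z-AV\|_F^2 .
\]
Take $s=\lceil8d\ell\beta/(\eta\delta')\rceil$. By Markov's inequality, $\sum_je_j^2\le\tau^2+(\eta/8)\|\T R\|^2$ with probability at least $1-\delta'$. After a successful compression, the new residual $\T R'$ satisfies
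\[
\|\T R'\|^2\le(1+\eta/8)\tau^2+(\eta/4)\|\T R\|^2 .
\]

\emph{Step 3: Conclusion.} All these events hold together with probability at least $3/4$. Since $(1+\eta/8)/(1-\eta/4)\le1+\eta/2$, the final squared error is then at most
\[
(1+\eta/2)\tau^2+(\eta/4)^p\,2\Lambda\tau^2\le(1+\eta)\tau^2 .
\]
Each iteration begins with $\T F$ and a train of rank at most $\ell$, so the costs do not compound. Within an iteration, a bounded number of polynomial size bounds are composed, and the total degree remains $2^{O(c)}$.

Finally, run the algorithm $O(\log(2/\delta))$ times with $\eta/10$ in place of $\eta$. Estimate each squared error by Theorem~\ref{thm:norm}, to relative accuracy $\eta/10$ and with total failure probability $\delta/2$. Return the train with the smallest estimate.
\end{proof}

\subsection{Adaptive Rank Algorithm}\label{sec:adaptive}
We now prescribe a tolerance instead of the ranks. Write $\tau(\ell)$ for \eqref{eq:tau} with $\ell_j=\min(\ell,n^j,n^{d-j})$.

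\begin{corollary}
Let $\T F$ be a $(c,r)$-sum and let $0<\varepsilon,\eta,\delta<1$. Let $\ell_*$ be the least $\ell\ge1$ with $(1+\eta)\tau(\ell)^2\le\varepsilon^2\|\T F\|^2$. With probability at least $1-\delta$, we obtain a train $\T Y$ in the target order with ranks at most $\ell_*$ and $\|\T F-\T Y\|\le\varepsilon\|\T F\|$, at a cost polynomial in $d,n,r,\ell_*,1/\eta,\log(1/\delta)$.
\end{corollary}
\begin{proof}
Put $\zeta=\eta/10$. For $\ell=1,2,\dots$, compute $\T Y$ by Theorem~\ref{thm:round}. Compute estimates $\widehat\rho$ of $\|\T F-\T Y\|^2$ and $\widehat\mu$ of $\|\T F\|^2$ by Theorem~\ref{thm:norm}. In each of these three calls, use accuracy $\zeta$ and failure probability $\delta/(6\ell^2)$. Stop when
\[
(1+\zeta)\widehat\rho\le(1-\zeta)\varepsilon^2\widehat\mu .
\]
With probability at least $1-\delta$, no call fails. Stopping then implies the error bound. The test is passed by $\ell=\ell_*$ at the latest, because $(1+\zeta)^3/(1-\zeta)^2\le1+\eta$.
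\end{proof}
The cost depends on the tolerance only through the rank $\ell_*$.

\section{Analysis of Oblivious Sketches}\label{sec:lower}
A sketch can be contracted core by core with trains in two orders if its columns have small TT-ranks in both. A KRP is the case of rank one. We show that no polynomial rank makes such a sketch preserve norms with polynomially many columns. Let $n=2$ and $d=L^2$, and place the modes on an $L\times L$ grid.

\begin{theorem}\label{thm:lower}
There is an absolute constant $a>0$ with the following property. Let $\Omega\in\R^{2^d\times m}$ be a random matrix with $\E\,\Omega\Omega^T=\mathrm{Id}$. Suppose that its columns have TT-ranks at most $\chi$ in both the row-major and the column-major order, where $\log(2\chi)\le a\sqrt d$. Then there is a tensor $\T X\ne0$, with TT-ranks at most two in every order, such that
\[
\E\|\Omega^T\operatorname{vec}\T X\|\le\sqrt{2m}\,\exp\Big(-\frac{ad}{\log(2\chi)}\Big)\|\T X\| .
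\]
\end{theorem}

Consequently, for any $\chi$, a sketch that retains half the norm of each such $\T X$ with probability $1/2$ must have $m\chi\ge2^{\Omega(\sqrt d)}$. No independence between the columns is assumed.

We introduce the concepts used in the proof. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and fix six vectors $u\in\mathbb C^2$ with $uu^*=\mathrm{Id}\pm\sigma_i$. Each has squared norm $2$, and the average of $uu^*$ is $\mathrm{Id}$. Draw one such vector $u_v$ uniformly and independently for each mode $v$. For a complex tensor $\T T$ and a set $B$ of modes, let $\T T[u_B]$ be the contraction of each mode $v\in B$ with $\bar u_v$. Then $\E\|\T T[u_B]\|^2=\|\T T\|^2$. The rank of $\T T[u_B]$ across $A\setminus B$ is at most that of $\T T$ across $A$.

A unit tensor defines a quantum state. We write $\rho_A$ for its reduced density matrix on $A$, $H(A)$ for the von Neumann entropy of $\rho_A$, and $H(A|N)=H(AN)-H(N)$. Measuring mode $v$ with the six operators $uu^*/6$ produces a classical outcome $\hat v$. We use the following facts; see \cite{Wilde}. Here $\|\cdot\|_1$ is the trace norm and $h_2$ is the binary entropy.
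\begin{enumerate}
\item[(E1)] $H(A)\le\log\operatorname{rank}\rho_A$. For a single mode, $H(v|N)\ge-1$. For classical $\hat B$, $H(\hat B)\le H(\hat BO)$.
\item[(E2)] By strong subadditivity, $H(A_1\cdots A_t|O)\le\sum_iH(A_i|N_i)$ whenever $A_1,\dots,A_t,O$ are disjoint and every $N_i\subseteq O$.
\item[(E3)] By Pinsker's inequality, $\log6-H(\hat v|N)\ge\frac12\|\rho_{\hat vN}-\frac16\mathrm{Id}\otimes\rho_N\|_1^2$.
\item[(E4)] If two states on $vN$ are at trace-norm distance $\epsilon<1$, their values of $H(v|N)$ differ by at most $4\epsilon+2h_2(\epsilon)$ \cite{AF}.
\end{enumerate}

\begin{lemma}\label{lem:entropy}
There are absolute constants $C_0\ge1$ and $0<\kappa<1$ with the following property. Suppose that some of the modes of a complex tensor $\T T$ are arranged in an $h\times t$ array. Suppose that the rank of $\T T$ across each row and each column of the array is at most $K$, where $K\ge2$ and $h,t\ge C_0\log K$. Then some row $B$ of the array satisfies $\E\|\T T[u_B]\|\le(1-\kappa)\|\T T\|$.
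\end{lemma}
\begin{proof}
We may assume $\|\T T\|=1$. Put $\gamma=\frac12\cdot150^{-2}$, $C_0=32/\gamma$ and $\kappa=\gamma/128$. The column ranks will show that many outcomes in some row are partly predictable from modes outside that row. The rank of that row then forces its outcomes to be far from uniform.

\emph{Step 1: Columns.} Let $N_v$ be the set of array modes above $v$ in its column. Summing over one column gives
\[
\sum_vH(v|N_v)=H(\text{column})\le\log K\le h/8 .
\]
Call $v$ \emph{good} if $H(v|N_v)\le1/2$. Every term is at least $-1$, so at least a quarter of each column is good. Hence some row $B$ contains at least $t/4$ good modes.

\emph{Step 2: A good mode.} Let $v$ be good and let $N=N_v$. Expand
\[
\rho_{vN}=\tfrac12\Big(\mathrm{Id}\otimes\rho_N+\sum_{i=1}^3\sigma_i\otimes M_i\Big).
\]
The state $\frac12\mathrm{Id}\otimes\rho_N$ has conditional entropy $1$. Since $4/50+2h_2(1/50)<1/2$, fact (E4) shows that its distance from $\rho_{vN}$ is at least $1/50$. Thus $\sum_i\|M_i\|_1\ge1/50$.

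The measured state $\rho_{\hat vN}$ is block diagonal, with blocks $(\rho_N\pm M_i)/6$. Its distance from $\frac16\mathrm{Id}\otimes\rho_N$ is $\frac13\sum_i\|M_i\|_1\ge1/150$. By (E3), $H(\hat v|N_v)\le\log6-\gamma$.

\emph{Step 3: The row.} Measure every mode of $B$, and let $O$ be the set of all other modes of $\T T$. Then $H(O)\le\log K$, and $N_v\subseteq O$ for every $v\in B$. By (E1) and (E2),
\[
H(\hat B)\le H(\hat B|O)+H(O)\le t\log6-\gamma t/4+\log K\le t\log6-\gamma t/8 .
\]
Let $w=\|\T T[u_B]\|^2$. The outcome $u_B$ has probability $6^{-t}w$, so the last inequality says that $\E[w\log w]\ge\gamma t/8$. Since $\E w=1$ and $w\le2^t$,
\[
\gamma t/8\le2+t\,\E[w\mathbf 1_{w\ge4}] .
\]
As $t\ge32/\gamma$, this gives $\E[w\mathbf 1_{w\ge4}]\ge\gamma/16$. Finally,
\[
2-2\,\E\sqrt w=\E(\sqrt w-1)^2\ge\tfrac14\E[w\mathbf 1_{w\ge4}]\ge2\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
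Put $K=2\chi^2$, $t=\lceil C_0\log K\rceil$ and $a=\kappa/(12C_0)$. Then $t\le3C_0\log(2\chi)\le L/2$. We first treat one column of $\Omega$ and then choose the input.

\emph{Step 1: One sketch column.} Select $\lfloor L/t\rfloor$ disjoint vertical strips of $t$ consecutive grid columns. Each strip consists of $L$ row segments. A row segment is an interval of the row-major order, and a grid column is an interval of the column-major order. A column of $\Omega$ therefore has rank at most $\chi^2$ across each of them. These bounds persist when row segments are contracted.

For a tensor $\T T$, let $\alpha(\T T)$ be the expected modulus of its full contraction with the random vectors. Then $\alpha(\T T)\le\|\T T\|$ and $\alpha(\T T)=\E\,\alpha(\T T[u_B])$.

Suppose that $\T T$ is obtained from a column of $\Omega$ by contracting row segments, and that $h_i\ge t$ segments remain in strip $i$. We claim that $\alpha(\T T)\le(1-\kappa)^k\|\T T\|$, where $k=\sum_i(h_i-t)$. This is clear for $k=0$. For $k>0$, apply Lemma~\ref{lem:entropy} to what remains of a strip with $h_i>t$, and let $B$ be the segment that it provides. By induction,
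\[
\alpha(\T T)\le(1-\kappa)^{k-1}\,\E\|\T T[u_B]\|\le(1-\kappa)^k\|\T T\| .
\]
Initially $k=\lfloor L/t\rfloor(L-t)\ge d/(4t)$. Every column $\omega$ of $\Omega$ therefore satisfies $\alpha(\omega)\le\lambda\|\omega\|$, where $\lambda=\exp(-ad/\log(2\chi))$.

\emph{Step 2: The input.} Let $u=\bigotimes_vu_v$, so that $\|u\|^2=2^d=\E\|\Omega\|_F^2$. Averaging over independent $u$ and $\Omega$ gives
\[
\E\|\Omega^Tu\|\le\E\sum_{i=1}^m\alpha(\omega_i)\le\lambda\sqrt m\,\E\|\Omega\|_F\le\lambda\sqrt m\,2^{d/2}.
\]
Fix a value of $u$ for which this bound holds in expectation over $\Omega$. Let $\T X$ be whichever of $\operatorname{Re}u$ and $\operatorname{Im}u$ has the larger norm. It is a combination of $u$ and $\bar u$, so all its unfoldings have rank at most two. Also $\|\T X\|\ge2^{d/2}/\sqrt2$ and $\|\Omega^T\operatorname{vec}\T X\|\le\|\Omega^Tu\|$.
\end{proof}

\begin{remark}[Sharpness]
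Given any two orders, cut the first into at most $\lceil\sqrt d\rceil$ consecutive blocks of at most $\lceil\sqrt d\rceil$ modes, and sort each block by the second. Every prefix of either given order is a union of $O(\sqrt d)$ intervals of the resulting third order. A train of rank $d$ in the third order therefore has ranks $d^{O(\sqrt d)}$ in both given orders. An isotropic Gaussian train $\omega$ of rank $d$ satisfies $\operatorname{Var}(\langle\omega,x\rangle^2)\le3(1+2/d)^{d-1}\|x\|^4$ \cite{RR}. Hence $O(\varepsilon^{-2})$ independent columns of this kind estimate any squared norm to relative error $\varepsilon$ with probability $3/4$. The exponent $\sqrt d$ is thus sharp up to a factor $\log d$.
\end{remark}

\section{Conclusion}
Trains need not share a mode order to be compared or rounded in polynomial time. For any fixed number of orders, their sum can be measured to relative accuracy and rounded with essentially the TT-SVD guarantee, regardless of cancellation. For two orders, an oblivious sketch must have size $2^{\Omega(\sqrt d)}$, whereas a KRP drawn after splitting the sum needs only $O(d^2r)$ columns for constant accuracy.

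These are complexity results in exact arithmetic. The polynomials are large, especially for rounding, and we have not run numerical experiments or analyzed rounding errors. The degree also grows exponentially with the number of orders, as it does in \cite{GKST}. A version of Theorem~\ref{thm:split} that is polynomial in $c$ would give a zero-error polynomial-time identity test for sums of arbitrarily many trains, which to our knowledge is open.

\end{document}
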